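\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\A{\mathbf{A}}
\def\BB{\mathbf{B}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\N{\mathbf{N}}
\def\OO{\mathbf{O}}
\def\U{\mathbf{U}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\GG{\mathcal{G}}
\def\Vol{{\mathtt{Vol}}}

\begin{document}

\begin{frontmatter}
\title{Degree-proportional sampling, matrix scaling,\\
and testability of modularity spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized modularity spectrum of a graph is estimated from the subgraph
induced by vertices drawn with probabilities proportional to their degrees,
when the degrees are not revealed. The normalized modularity matrix of such a
sample can have the wrong limit. We prove that a capped doubly stochastic
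scaling of the sample has the right one, and that its rate is optimal. For
graphs with $n$ vertices and minimum degree $\delta n$, a sample of size
$\Theta((\delta\eps)^{-4})$ is necessary and sufficient for obtaining all
eigenvalues within $\eps$. Well separated eigen-subspaces have the same rate,
whereas for eigenvalues bounded away from zero the answer is
$\delta^{-4}\eps^{-2}$, up to logarithms in $\delta$. The proofs rest on
stability theorems for matrix scaling that need neither positive entries nor a
spectral gap.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{intro}

The aim of this paper is to decide when, and at what cost, the spectral
clustering of a large graph can be carried out on a small sample of it. We use
the scheme considered by Bolla~\cite{Bol}: $m$ vertices are drawn with
probabilities proportional to their degrees, and only the subgraph induced by
them is observed. From this we want to recover the eigenvalues of the normalized
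modularity matrix, the subspace belonging to the structural (large absolute
value) eigenvalues, and the $k$-variance of the vertex representatives.

Section~4 of~\cite{Bol} asserts that these quantities are testable whenever
there are no dominant vertices, and describes their limits by the conditional
expectation operator of the limit graphon. The examples of Section~\ref{pre}
show that both the hypothesis and the limit have to be changed. The correct
limit is the doubly stochastic scaling of the graphon (Theorem~\ref{limit}).

Our main results are Theorems~\ref{main} and~\ref{lower}. For graphs of minimum
degree at least $\delta n$, put $\xi=1/(\delta m^{1/4})$. We give a polynomial
time estimator, which does not need to know $\delta$, with error $O(\xi)$ for
the whole spectrum and for well separated eigen-subspaces, and with error
$O(\xi^2\log(2/\delta))$ for eigenvalues bounded away from zero. Apart from the
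logarithm, no estimator improves on any of these three rates, either in $m$ or
in $\delta$. In Theorem~\ref{general}, we drop the minimum degree condition and
give a criterion for testability that also covers certain sparse graphs.

For uniformly sampled vertices, convergence of spectra and of spectral
clustering is well understood, see~\cite{KG,LBB,RBV}. If the sample could be
reweighted by the true degrees, then, for fixed $\delta$, about $\eps^{-2}$
vertices would give all eigenvalues within $\eps$, up to logarithms~\cite{SW}.
Thus the exponent 4 is the price of hiding the degrees. The distortion of
graph limits by biased sampling was described in~\cite{AR}, and for block
models visited by a random walk, ways of removing the bias were proposed
in~\cite{TV}. We know of no earlier bound for the present scheme that is uniform
over all graphs of given minimum degree.

Doubly stochastic scaling is classical~\cite{SK}, and it has been used in
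spectral clustering for other reasons, e.g., in~\cite{CL,ZS}. Its Lipschitz
stability and its parametric sampling rate are known for kernels bounded away
from zero~\cite{CaL,RS}. There are also strong perturbation bounds under a
spectral gap~\cite{KLR}, and H\"older estimates in greater generality~\cite{EN}.
Our matrices have many zeros, and they may be arbitrarily close to
disconnected or bipartite ones. The scaling factors are then unstable. In
Theorem~\ref{stab}, we show that the scaled matrix is nevertheless a Lipschitz
function of its row sums.

\section{Preliminaries}
\label{pre}

Let $G=(V,\W)$ be an edge-weighted graph on $n$ vertices, none of them isolated,
where $\W$ is symmetric with entries in $[0,1]$ and zero diagonal. Put
$\deg(i)=\sum_j w_{ij}$, $\Vol=\sum_i\deg(i)$, and $d_i=\deg(i)/\Vol$. The
\textit{normalized modularity matrix} $\M_D$ has entries
$$
 \frac{w_{ij}}{\sqrt{\deg(i)\deg(j)}}-\sqrt{d_id_j}.
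$$
The class of graphs with $\deg(i)\ge\delta n$ for all $i$ is denoted by
$\GG_\delta$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of the
entries. The letters $c,C$ denote positive absolute constants, which may change
from line to line.

For a self-adjoint $\M$, let $\lambda_i^{\pm}(\M)$ be the $i$th largest positive
eigenvalue of $\pm\M$, or zero if there are fewer than $i$ of them. Let
$\mu_1,\mu_2,\dots$ be the eigenvalues of $\M_D$ in decreasing order of absolute
value. Dividing the $j$th coordinates of corresponding orthonormal eigenvectors
by $\sqrt{d_j}$, we get orthonormal functions $f_1,f_2,\dots$ in $L^2(d)$. The
\textit{representative} of vertex $j$ is
$\mathbf r_j=(f_1(j),\dots,f_{k-1}(j))$, and the \textit{$k$-variance} is
$$
 S_k^2=\min_{\mathbf c_1,\dots,\mathbf c_k}\sum_j d_j
 \min_a\|\mathbf r_j-\mathbf c_a\|^2 .
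$$

\begin{defn}
Draw vertices $x_1,\dots,x_m$ independently from the distribution $d$. Given
these, join each pair $s<t$ with probability $w_{x_sx_t}$, independently. The
adjacency matrix $\A=(a_{st})$ so obtained is the sample, and an estimator is a
function of $\A$. The spectrum is testable on a class of graphs if for every
$\eps>0$ there are an $m$ and an estimator which, for each graph of the class,
gives all the numbers $\lambda_i^\pm(\M_D)$ within $\eps$ with probability at
least $1-\eps$.
\end{defn}

As in~\cite{Bol}, the graphon $W_G$ takes the value $w_{ij}$ on $I_i\times I_j$,
where the intervals $I_i$ have lengths $d_i$, and convergence is meant in the
cut distance $\delta_\square$ of~\cite{BCLSV}. We start from three observations.

\begin{itemize}
\item[(a)] \textit{Normalizing the sample by its own degrees gives a wrong
answer.} Join a clique of size $n$ completely to an independent set of size $n$.
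The random walk stays in the clique with probability about $1/2$ and always
leaves the independent set, so $\mu_1\to-1/2$. In the limit graphon $W$, and in
a large sample, the clique has share $2/3$. The corresponding eigenvalue of the
sample, and of the conditional expectation operator of the joint density
$W/\int W$, is therefore $-1/3$ in the limit.

\item[(b)] \textit{Excluding dominant vertices is not enough.} Fix an integer
$b\ge1$. Add to the complete graph $K_n$ a clique of $s=\lfloor\sqrt n\rfloor$
new vertices, all joined to the same $bs$ old ones. Then $\max_id_i\to0$, and
the indicator of the new clique shows that $\lambda_1^+\ge1/(1+b)-o(1)$. For
$K_n$ we have $\lambda_1^+=0$. Yet for fixed $m$, both graphs give a complete
sample with probability tending to 1.

\item[(c)] \textit{The hidden degrees solve a scaling equation.} Put
$u_i=\sqrt{\Vol}/\deg(i)$ and $K_{ij}=u_iw_{ij}u_j$. Then
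\begin{equation}\label{ds}
 \sum_j d_jK_{ij}=1\qquad(i\in V),
\end{equation}
and $\M_D$ is unitarily equivalent to the operator on $L^2(d)$ with kernel
$K_{ij}-1$, whose eigenfunctions are the $f_i$. We write $K_G$ for the step
function with value $K_{ij}$ on $I_i\times I_j$.
\end{itemize}

By~(\ref{ds}), the unknown factors $u_{x_s}$ make the sample nearly doubly
stochastic. We will show that other factors with this property give nearly the
same matrix.

\section{Matrix scaling without a spectral gap}
\label{scaling}

Let $\BB$ be a symmetric $m\times m$ matrix with non-negative entries. A
\textit{scaling} of $\BB$ is a matrix $\BB'=(g_ib_{ij}g_j)$ with all $g_i>0$.
Denote the row sums by $r_i$ and $r_i'$, and put $J=\sum_i|r_i'-r_i|$.

\begin{thm}\label{stab}
Let $\BB'$ be a scaling of $\BB$.
\begin{itemize}
\item[(i)] For arbitrary $z_1,\dots,z_m\ge0$,
$$
 \|\BB'-\BB\|_1\le\Big(1+16\sum_jz_j\Big)J+8\sum_{i,j}(b_{ij}-r_iz_j)_+ .
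$$
\item[(ii)] If $b_{ij}=p_ia_{ij}p_j$ and $b'_{ij}=q_ia_{ij}q_j$, where
$a_{ij}\in[0,1]$ and $p_i,q_i>0$, then
$\|\BB'-\BB\|_F^2\le J\max_i(p_i+q_i)^2$.
\end{itemize}
\end{thm}

For example, if $\BB$ is the adjacency matrix of a simple graph with minimum
degree $\delta m$, then $z_j=1/(\delta m)$ gives
$\|\BB'-\BB\|_1\le(1+16/\delta)J$ for every scaling. Linear growth in
$\sum_j z_j$ cannot be avoided, as is seen by alternately raising and lowering
the edge-weights of a path.

\begin{pf}
(i) Put $e_{ij}=b'_{ij}-b_{ij}=b_{ij}(g_ig_j-1)$. Let $\varphi_i$ be the smaller
of $\sum_j(e_{ij})_+$ and $\sum_j(-e_{ij})_+$. Then
\begin{equation}\label{row}
 \sum_j|e_{ij}|=2\varphi_i+|r_i'-r_i|,\qquad \varphi_i\le r_i .
\end{equation}
We first use the level set argument familiar from potential flows. For $y>0$,
let $\chi(x)=1_{x\ge y}+1_{x>y}$. By symmetry,
$$
 \sum_{i,j}e_{ij}\big(\chi(g_j)-\chi(1/g_i)\big)
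 =\sum_i(r_i'-r_i)\big(\chi(g_i)-\chi(1/g_i)\big)\le2J .
$$
Every term on the left is non-negative, and it is at least $|e_{ij}|$ if $y$ lies
in the closed interval between $1/g_i$ and $g_j$. Let $z(i,j)$ be the sum of
those $z_l$ for which $g_l$ lies in this interval. Taking $y=g_l$, multiplying
by $z_l$, and summing over $l$, we get
\begin{equation}\label{cut}
 \sum_{i,j}|e_{ij}|\,z(i,j)\le2J\sum_lz_l .
\end{equation}

Now fix a row $i$. The columns fall into two \textit{sides}, according as
$g_ig_j\ge1$ or $g_ig_j<1$. Order each side by increasing $|g_ig_j-1|$, breaking
ties arbitrarily. For a side $U$ and $j,l\in U$, put
$$
 b(U)=\sum_{j\in U}b_{ij},\qquad Z_j=\sum_{l\in U,\ l\preceq j}z_l,\qquad
 R_{il}=\sum_{j\in U,\ j\succeq l}b_{ij}.
$$
We have $Z_j\le z(i,j)$, and both $Z_j$ and $|g_ig_j-1|$ are non-decreasing along
$U$. Chebyshev's sum inequality with the weights $b_{ij}$ gives
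\begin{equation}\label{cheb}
 \varphi_i\sum_{l\in U}z_lR_{il}
 \le\Big(\sum_{j\in U}|e_{ij}|\Big)\Big(\sum_{j\in U}b_{ij}Z_j\Big)
 \le b(U)\sum_{j\in U}|e_{ij}|\,z(i,j).
\end{equation}
Suppose $r_i>0$, choose a side with $b(U)\ge r_i/2$, and put
$E_i=\sum_l(b_{il}-r_iz_l)_+$. Since $\sum_{l\in U}b_{il}R_{il}\ge b(U)^2/2$ and
$R_{il}\le b(U)$,
$$
 \sum_{l\in U}z_lR_{il}\ge\frac{b(U)^2/2-b(U)E_i}{r_i}
 \ge b(U)\Big(\frac14-\frac{E_i}{r_i}\Big).
$$
Together with~(\ref{cheb}) and $\varphi_i\le r_i$, this yields
$\varphi_i\le4\sum_j|e_{ij}|z(i,j)+4E_i$, which also holds if $r_i=0$. Summing
over $i$ and using~(\ref{row}) and~(\ref{cut}) proves (i).

(ii) Let $h_i=(q_i-p_i)/(q_i+p_i)$. Then $|h_i|\le1$ and
$$
 h_i+h_j=\frac{2(q_iq_j-p_ip_j)}{(p_i+q_i)(p_j+q_j)} .
$$
Hence, by symmetry,
\begin{equation}\label{ident}
 \sum_{i,j}\frac{a_{ij}(q_iq_j-p_ip_j)^2}{(p_i+q_i)(p_j+q_j)}
 =\sum_ih_i(r_i'-r_i)\le J .
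\end{equation}
As $a_{ij}^2\le a_{ij}$, the statement follows. \qed
\end{pf}

Call $\iota(\BB)=\frac1m\sum_i|r_i-1|$ the \textit{imbalance} of $\BB$. For
$\kappa\ge1$, take $z_j=2\kappa/m$ in (i). A row with $r_i<1/2$ has
$E_i\le r_i\le|r_i-1|$, and so
\begin{equation}\label{lone}
 \frac1m\|\BB'-\BB\|_1\le41\kappa\big(\iota(\BB)+\iota(\BB')\big)
 +\frac8m\sum_{i,j}\Big(b_{ij}-\frac\kappa m\Big)_+ .
\end{equation}

Part (ii) controls all eigenvalues by the square root of the imbalance. For the
large ones, the square root can be removed.

\begin{thm}\label{eig}
Let $\BB'$ be a scaling of $\BB$. Assume that both have row sums at most 2 and
entries at most $\kappa/m$, where $\kappa\ge1$. Let
$a=\lambda_\ell^\pm(\BB-\frac1m\1\1^T)$ and
$a'=\lambda_\ell^\pm(\BB'-\frac1m\1\1^T)$, with the same index and sign. Then
$$
 \max(a,a')^2\,|a-a'|\le C\kappa\log(2\kappa)\big(\iota(\BB)+\iota(\BB')\big).
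$$
\end{thm}

\begin{pf}
By symmetry we may assume $a>a'$. Put $\M=\BB-\frac1m\1\1^T$ and
$\iota=\iota(\BB)+\iota(\BB')$. Let $\x$ be a unit vector in the span of the top
$\ell$ eigenvectors of $\pm\M$. Then $\x=\M\y$ with $\|\y\|\le1/a$.

We keep the notation of the previous proof, now with $z_l=\kappa y_l^2$. Thus
$z_l\ge mb_{il}y_l^2$ and $\sum_lz_l\le\kappa/a^2$. Put $H_i=\sum_lz_lR_{il}$,
summed over both sides. From $R_{il}\le 2$, from~(\ref{cut}) and~(\ref{cheb}),
and from~(\ref{lone}), respectively,
\begin{equation}\label{three}
 H_i\le\frac{2\kappa}{a^2},\qquad
 \sum_i\varphi_iH_i\le\frac{4\kappa m\iota}{a^2},\qquad
 \sum_i\varphi_i\le41\kappa m\iota .
\end{equation}
On either side $U$ of row $i$, the Cauchy--Schwarz inequality gives
$$
\begin{aligned}
 m\Big(\sum_{l\in U}b_{il}|y_l|\Big)^2
 &\le\sum_{l\in U}z_l\Big(R_{il}+\frac1\kappa\Big)\cdot
 \sum_{l\in U}\frac{b_{il}}{R_{il}+1/\kappa}\\
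 &\le(H_i+a^{-2})\log(1+2\kappa),
\end{aligned}
$$
because the last sum is at most $\int_0^2dR/(R+1/\kappa)$. Also,
$m(\1^T\y/m)^2\le a^{-2}$. Consequently,
$mx_i^2\le C\log(2\kappa)(H_i+a^{-2})$. By~(\ref{row}), (\ref{three}), and
$J\le m\iota$,
$$
 |\x^T(\BB'-\BB)\x|\le\sum_ix_i^2\big(2\varphi_i+|r_i'-r_i|\big)
 \le\frac{C\kappa\log(2\kappa)\,\iota}{a^2}.
$$
The Courant--Fischer theorem finishes the proof. \qed
\end{pf}

A sample need not have an exact doubly stochastic scaling: it may be bipartite
with unequal sides. We therefore put a cap on the factors. For a positive
vector $\vv$, write $\BB(\vv)=(v_sa_{st}v_t/m)$, with row sums $r_s(\vv)$ and
imbalance $\iota(\vv)$. For $L\ge1$, let $\vv^L$ minimize
\begin{equation}\label{convex}
 \frac1{2m}\sum_{s,t}a_{st}v_sv_t-\sum_s\log v_s
 \qquad\textrm{over}\quad(0,L]^m .
\end{equation}
A minimizer exists, since the function tends to infinity as any $v_s\to0$.

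\begin{lem}\label{cap}
The row sums of $\BB(\vv^L)$ are at most 1, and $\iota(\vv^L)\le\iota(\uu)$ for
every $\uu\in(0,L)^m$.
\end{lem}

\begin{pf}
Write $\vv=\vv^L$. The optimality conditions say that $r_s(\vv)\le1$, with
equality if $v_s<L$. Let $h_s$ be the sign of $v_s-u_s$. Since
$(h_s+h_t)(v_sv_t-u_su_t)\ge0$, we have $\sum_sh_s(r_s(\vv)-r_s(\uu))\ge0$.
Moreover, $h_s=1$ whenever $r_s(\vv)<1$. Hence
$$
 m\,\iota(\vv)=\sum_sh_s(1-r_s(\vv))\le\sum_sh_s(1-r_s(\uu))\le m\,\iota(\uu).
 \qed
$$
\end{pf}

Note that the optimality conditions force $v_s^L\ge1/L$. In the variables
$\log v_s$, problem~(\ref{convex}) is thus a smooth convex program over a box,
and it can be solved to any prescribed precision in polynomial time.

\section{Testability of the spectrum and of the structural subspaces}
\label{test}

The cap is chosen by a discrepancy principle, as in the theory of ill-posed
problems: it is raised until the imbalance falls to the level of the sampling
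noise. Put
$$
 \hat\sigma(\vv)=\frac1{\sqrt m}\sum_s\Big(\sum_tb_{st}(\vv)^2\Big)^{1/2}.
$$
Let $L$ be the first of the numbers $1,2,4,\dots$, not exceeding $m$, for which
\begin{equation}\label{stop}
 \iota(\vv^L)\le200\,\hat\sigma(\vv^L)/\sqrt m ,
\end{equation}
and let $L=1$ if there is none. Our estimator is
$$
 \hat\M=\BB(\vv^L)-\frac1m\1\1^T .
$$
Let the columns of the $m\times(k-1)$ matrix $\hat\X$ be orthogonal eigenvectors
of $\hat\M$, of norm $\sqrt m$, belonging to its $k-1$ eigenvalues of largest
absolute value. Let $\hat S_k^2$ be the $k$-variance of the rows of $\hat\X$,
taken with equal weights $1/m$. Finally, let $\X^*$ have the rows
$\mathbf r_{x_1},\dots,\mathbf r_{x_m}$. These are the representatives that the
sampled vertices have in the whole graph.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let
$G\in\GG_\delta$, $2\le k\le n$, $m\ge C\delta^{-4}$, and
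$\xi=1/(\delta m^{1/4})$. Then the following hold with probability at least $0.9$.
\begin{itemize}
\item[(i)] For all $i$ and both signs,
$$
 |\lambda_i^\pm(\hat\M)-\lambda_i^\pm(\M_D)|\le
 C\min\Big\{\xi,\ \frac{\xi^2\log(2/\delta)}{\lambda_i^\pm(\M_D)^2}\Big\}.
$$
\item[(ii)] If the gap $\Delta=|\mu_{k-1}|-|\mu_k|$ is at least $C\xi$, then for
some orthogonal matrix $\OO$,
$$
 \frac1{\sqrt m}\|\hat\X\OO-\X^*\|\le\frac{C\xi}\Delta
 \qquad\textrm{and}\qquad
 |\hat S_k-S_k|\le\frac{C\sqrt k\,\xi}\Delta .
$$
\end{itemize}
\end{thm}

For the proof we need a comparison of the graph with the correctly scaled
sample. It follows the operator method of~\cite{RBV}, and includes a truncation
for later use. Let $1\le\kappa\le\sqrt m$ and
$$
 Q_{ij}=w_{ij}\min(u_iu_j,\kappa),\qquad q(i,j)=Q_{ij}-1 .
$$
Let $T$ be the operator on $L^2(d)$ with kernel $q$, and define
$Y:L^2(d)\to\R^m$ by $(Yf)_s=(Tf)(x_s)/\sqrt m$. Further, put
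$$
 \bar\M=\big(q(x_s,x_t)/m\big),\qquad
 \BB_\kappa=\big(a_{st}\min(u_{x_s}u_{x_t},\kappa)/m\big).
$$

\begin{lem}\label{sample}
Let $\gamma$ be the largest of the four norms
$$
 \|Y^*Y-T^2\|,\quad\|\bar\M Y-YT\|,\quad\|\bar\M^2-YY^*\|,\quad
 \Big\|\BB_\kappa-\frac1m\1\1^T-\bar\M\Big\| .
$$
Then $\E\gamma\le C\kappa/\sqrt m$, and
$|\lambda_i^\pm(T)^2-\lambda_i^\pm(\bar\M)^2|\le8\gamma$ for all $i$.
\end{lem}

\begin{pf}
We have $|q|\le\kappa$ and $q(i,i)=-1$, while~(\ref{ds}) gives
$\sum_jd_jq(i,j)^2\le2\kappa$. Put
$$
 Z(i,j)=\frac1m\sum_{l=1}^m\Big(q(i,x_l)q(x_l,j)-\sum_pd_pq(i,p)q(p,j)\Big).
$$
The squared Hilbert--Schmidt norms of the first three operators are the averages
of $Z(i,j)^2$, $Z(x_s,j)^2$, and $Z(x_s,x_t)^2$, respectively, where $i,j$ have
distribution $d$ and $s,t$ are uniform.

A term with $l=s$ or $l=t$ contributes at most $3\kappa/m$ to $|Z|$. Given the
arguments of $Z$, the other terms are independent and centered. Their total
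variance has mean at most $4\kappa^2/m$, except for $Z(x_s,x_s)$, where the bound
is $2\kappa^3/m$. That case has weight $1/m$. Hence all three averages have
expectation at most $C\kappa^2/m$.

Given the $x_s$, the fourth matrix is symmetric, with independent centered
entries above a zero diagonal, all bounded by $\kappa/m$. The expected norm of
such a matrix is at most $C\kappa/\sqrt m$, see~\cite[Section~4.4]{Ver}.

For the last statement, let $a=\lambda_i^+(T)>b=\lambda_i^+(\bar\M)$. We may
assume $a^2\ge2\gamma$. For $f$ in the span of the top $i$ eigenfunctions of $T$,
$$
 \|Yf\|^2\ge\|Tf\|^2-\gamma\|f\|^2\ge\|Tf\|^2/2\ge a^2\|f\|^2/2
$$
and $\|(T-a)f\|\le\|Tf\|$. Therefore
$$
\begin{aligned}
 \langle Yf,(\bar\M-a)Yf\rangle
 &\ge\langle f,T^2(T-a)f\rangle-\gamma\|f\|\big(\|Tf\|+\|Yf\|\big)\\
 &\ge-\frac{4\gamma}a\|Yf\|^2 .
\end{aligned}
$$
Thus $b\ge a-4\gamma/a$, and $a^2-b^2\le8\gamma$. The other cases follow by
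changing signs, and by exchanging $T$ with $\bar\M$ and $Y$ with $Y^*$. \qed
\end{pf}

\begin{pf}(Theorem~\ref{main}).
By the assumption on $m$, we may take $\xi$ to be smaller than any given absolute
constant. Write $\uu=(u_{x_1},\dots,u_{x_m})$, $\BB=\BB(\uu)$, and
$$
 \Lambda=\max_{i\in V}u_i,\qquad
 \sigma_i^2=\sum_jd_jw_{ij}u_i^2u_j^2,\qquad\sigma=\sum_id_i\sigma_i .
$$
Given $x_s=i$, the variables $mb_{st}$ $(t\ne s)$ are independent and identically
distributed in $[0,\Lambda^2]$, with mean 1 and second moment $\sigma_i^2$. In
particular, $\Lambda\ge1$ and $\sigma_i\ge1$. By the Cauchy--Schwarz inequality,
$$
 \sigma=\frac1{\sqrt\Vol}\sum_i\Big(\sum_j\frac{w_{ij}}{\deg(j)}\Big)^{1/2}
 \le\frac n{\sqrt\Vol}.
$$
As $\Lambda\le\sqrt\Vol/(\delta n)$ and $\Vol\le n^2$, it follows that
\begin{equation}\label{scale}
 \Lambda\le1/\delta,\qquad\Lambda^2\sigma/\sqrt m\le\xi^2 .
\end{equation}

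\textit{The sampling noise.} Given $x_s=i$, the mean squares of $r_s(\uu)-1$ and
of $m\sum_tb_{st}^2-\sigma_i^2$ are at most $\sigma_i^2/m$ and
$\Lambda^4\sigma_i^2/m$. Using $|\sqrt y-\sigma_i|\le|y-\sigma_i^2|/\sigma_i$ for
the second, we get
$$
 \E\,\iota(\uu)\le\sigma/\sqrt m,\qquad
 \E|\hat\sigma(\uu)-\sigma|\le\Lambda^2/\sqrt m\le\xi^2 .
$$
By Chernoff's inequality, $r_s(\uu)>2$ has probability at most
$e^{-m/(3\Lambda^2)}\le e^{-\sqrt m/3}$. We apply Lemma~\ref{sample} with
$\kappa=\Lambda^2$, so that $Q=K$ and $\BB_\kappa=\BB$. By Markov's inequality
and the union bound, with probability at least $0.95$,
\begin{equation}\label{good}
 \iota(\uu)\le\frac{100\sigma}{\sqrt m},\quad
 |\hat\sigma(\uu)-\sigma|\le\frac14,\quad
 \max_sr_s(\uu)\le2,\quad\gamma\le C\xi^2 .
\end{equation}
We work on this event.

\textit{The choice of the cap.} For $\vv\in(0,2\Lambda]^m$, put
$e(\vv)=\|\BB(\vv)-\BB\|_F$. Theorem~\ref{stab}(ii) and the Cauchy--Schwarz
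inequality give
\begin{equation}\label{two}
 e(\vv)^2\le9\Lambda^2\big(\iota(\uu)+\iota(\vv)\big),\qquad
 |\hat\sigma(\vv)-\hat\sigma(\uu)|\le e(\vv).
\end{equation}
Let $L_0$ be the power of two in $(\Lambda,2\Lambda]$; it does not exceed $m$.
Lemma~\ref{cap} gives $\iota(\vv^{L_0})\le100\sigma/\sqrt m$. Hence
$e(\vv^{L_0})\le C\xi\le1/4$ and
$\hat\sigma(\vv^{L_0})\ge\sigma-1/2\ge\sigma/2$. So $L_0$
satisfies~(\ref{stop}), and the selected cap is $L\le2\Lambda$.

Write $e=e(\vv^L)$. By~(\ref{stop}), (\ref{good}), and~(\ref{two}),
$$
 \iota(\uu)+\iota(\vv^L)\le350\,\sigma(1+e)/\sqrt m .
$$
Then~(\ref{scale}) and~(\ref{two}) yield $e^2\le C\xi^2(1+e)$. We conclude that
\begin{equation}\label{close}
 \|\BB(\vv^L)-\BB\|_F\le C\xi,\qquad
 \Lambda^2\big(\iota(\uu)+\iota(\vv^L)\big)\le C\xi^2 .
\end{equation}

\textit{The eigenvalues.} We now have $\|\hat\M-\bar\M\|\le C\xi$. Weyl's
inequality and Lemma~\ref{sample} give the first bound in (i).

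For the second, we may assume that $\lambda=\lambda_i^\pm(\M_D)$ exceeds a large
multiple of $\xi$, since otherwise the first bound implies it. Passing from $T$
to $\bar\M$, and then to $\BB-\frac1m\1\1^T$, moves this eigenvalue by at most
$8\gamma/\lambda+\gamma\le C\xi^2/\lambda$, so it remains at least $\lambda/2$.
By~(\ref{close}) and Theorem~\ref{eig} with $\kappa=4\Lambda^2$, passing to
$\hat\M$ moves it by at most $C\xi^2\log(2/\delta)/\lambda^2$. As $\lambda\le1$,
this proves (i).

\textit{The subspace.} We use the argument of the Davis--Kahan theorem. Put
$\theta=|\mu_{k-1}|\ge\Delta$, $\Phi=\X^*/\sqrt m$, and $\U=\hat\X/\sqrt m$, and
let $\Sigma$ be the diagonal matrix of $\mu_1,\dots,\mu_{k-1}$. The columns of
$\Phi$ are $Yf_i/\mu_i$. Hence
$$
 \|\Phi^T\Phi-\I\|\le\gamma/\theta^2\le C\xi^2/\Delta^2,\qquad
 \|\bar\M\Phi-\Phi\Sigma\|\le\gamma/\theta\le C\xi ,
$$
and so $\|\hat\M\Phi-\Phi\Sigma\|\le C\xi$. By (i), the norm of $\hat\M$ on the
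orthogonal complement of the columns of $\U$ is at most $\theta-\Delta/2$.
Therefore $\Psi=(\I-\U\U^T)\Phi$ satisfies
$$
 \theta\|\Psi\|\le\|\Psi\Sigma\|\le(\theta-\Delta/2)\|\Psi\|+C\xi ,
$$
that is, $\|\Psi\|\le C\xi/\Delta$. The singular values of $\U^T\Phi$ are thus
within $C\xi/\Delta$ of 1. If $\OO$ is the orthogonal factor in its polar
decomposition, then $\|\U\OO-\Phi\|\le C\xi/\Delta$.

\textit{The $k$-variance.} Let $\tilde S_k^2$ be the $k$-variance of the rows of
$\X^*$. Then $\tilde S_k$ is the Frobenius distance of $\Phi$ from the set of
matrices with at most $k$ distinct rows, and $\hat S_k$ is that of $\U\OO$. So
$|\hat S_k-\tilde S_k|\le C\sqrt k\,\xi/\Delta$.

For $m$ independent, identically distributed vectors in a ball of radius $R$,
the largest difference between the empirical and the true $k$-means cost, over
all centers in the ball, has expectation at most $CkR^2/\sqrt m$,
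see~\cite{BDL}. By Bessel's inequality,
$\theta^2\|\mathbf r_j\|^2\le\sum_pd_pq(j,p)^2\le2\Lambda^2$. Hence
$|\tilde S_k^2-S_k^2|\le Ck\xi^2/\theta^2$ with probability at least $0.95$.
Taking square roots completes the proof. \qed
\end{pf}

The confidence in (i) can be raised to $1-\beta$ by taking medians over
$O(\log(1/\beta))$ independent samples. We can also state the corrected form of
the two convergence theorems of~\cite{Bol}.

\begin{thm}\label{limit}
Let $G_n\in\GG_\delta$, and suppose that $\|W_{G_n}-W\|_\square\to0$ after
measure preserving rearrangements. Then there is a function
$u:[0,1]\to[\sqrt\delta,1/\delta]$ with
$$
 u(x)\int_0^1W(x,y)u(y)\,dy=1\qquad\textrm{for almost every } x .
$$
The kernel $K_W(x,y)=u(x)W(x,y)u(y)$ does not depend on the choice of $u$, and
the integral operators of $K_{G_n}-1$ converge in norm to that of $K_W-1$. In
particular, all the $\lambda_i^\pm$ converge, and so do the projections onto
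structural eigen-subspaces separated by a fixed gap.
\end{thm}

\begin{pf}
Let $T_n$ and $T_W$ be the integral operators of $W_{G_n}$ and $W$. By Lemma~7.1
of~\cite{BCLSV}, $\|T_n-T_W\|^4\le4\|W_{G_n}-W\|_\square\to0$. The step functions
$u^{(n)}$ formed by the factors in~(\ref{ds}) take values in
$[\sqrt\delta,1/\delta]$ and satisfy $T_nu^{(n)}=1/u^{(n)}$.

Every subsequence of them has a further subsequence with a weak limit $u$ in
$L^2$. As $T_W$ is compact, $1/u^{(n)}\to T_Wu$ in norm along it. Hence
$u^{(n)}\to u$ in norm, $u\,T_Wu=1$, and the operators of $K_{G_n}$ converge in
norm to that of $u(x)W(x,y)u(y)$.

For two solutions, identity~(\ref{ident}) holds with integrals in place of sums,
and its right hand side is zero. So they give the same kernel, and the whole
sequence of operators converges. \qed
\end{pf}

\section{Optimality of the rates}
\label{opt}

\begin{thm}\label{lower}
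There are absolute constants $c,C>0$ with the following property. Let
$\delta\le c$, $m\ge C\delta^{-4}$, and $\xi=1/(\delta m^{1/4})$. For every
estimator and for each of the following statements, there is a connected simple
graph in $\GG_\delta$ for which the statement holds with probability at least
$1/3$.
\begin{itemize}
\item[(i)] One of the numbers $\lambda_i^\pm(\M_D)$, $i\le3$, is estimated with
error at least $c\xi$.
\item[(ii)] We have $\lambda_1^+(\M_D)\ge1/3$, and it is estimated with error at
least $c\xi^2$.
\item[(iii)] For $k=3$ we have $\Delta\ge1/2$, and the estimate $\hat\X$
satisfies $\|\hat\X\OO-\X^*\|\ge c\xi\sqrt m$ for every orthogonal $\OO$.
\end{itemize}
\end{thm}

\begin{pf}
We use Le Cam's two-point method. Given positive numbers $a_1,\dots,a_p$, where
$p\in\{4,5\}$, take vertex classes of sizes $\lfloor a_l\nu\rfloor$. Join
consecutive classes completely, and make the last class a clique. Put
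$$
 e_0=0,\quad e_l=a_la_{l+1}\ \ (1\le l<p),\quad e_p=a_p^2,\qquad
 V_l=e_{l-1}+e_l .
$$
As $\nu\to\infty$, class $l$ is sampled with limiting probability $\pi_l$
proportional to $V_l$. With probability tending to 1, the classes of
$x_1,\dots,x_m$ determine $\A$. The non-vanishing limits of the eigenvalues of
$\M_D$ are eigenvalues of the symmetric tridiagonal matrix $\N$ whose non-zero
entries are
$$
 N_{l,l+1}=N_{l+1,l}=\frac{e_l}{\sqrt{V_lV_{l+1}}},\qquad N_{pp}=\frac{e_p}{V_p},
$$
with its trivial eigenvalue 1 omitted. An eigenvector $\y$ of $\N$ corresponds to
the function with value $y_l/\sqrt{\pi_l}$ on class $l$. We argue in this limit;
all the inequalities persist for large $\nu$ with slightly worse constants.

Let $h=c_0/\sqrt m$, with $c_0$ a small absolute constant, and let
$\eps=\sqrt{2h}/\delta=\sqrt{2c_0}\,\xi$. For the three statements we take
$$
 (a_l)=(1,1,\delta,\eps\delta),\qquad(1,1,\delta,\delta),\qquad
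 (1,1,\delta,\eps^2\delta,\delta),
$$
respectively. In each case $e_l\ge2h$ for $1\le l\le p$. The second graph is
defined by
$$
 e_l'=e_l+(-1)^lh\ \ (1\le l\le p),\qquad a_p'=\sqrt{e_p'},\qquad
 a_l'=e_l'/a_{l+1}' .
$$
The ratios $a_l'/a_l$ lie between positive absolute constants. So both graphs
belong to $\GG_{c_1\delta}$ with an absolute $c_1$, which suffices after renaming
$\delta$.

The alternating signs give $V_l'=V_l$ for $l\ge2$, while $V_1=1$ and $V_1'=1-h$.
Hence $\pi_l'/\pi_l=1+O(h)$ for every $l$, even for the very small classes. The
Kullback--Leibler divergence between the two class sequences is therefore
$O(mh^2)=O(c_0^2)$. For small $c_0$, they can be coupled so as to agree with
probability $0.95$, and then the estimates agree too. It remains to separate the
quantities to be estimated.

(i) The traces of $\N$ and $\N'$ differ by
$h/V_4=\eps/(2+2\eps)\ge\eps/4$. Since the trace is
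$1+\sum_{i\le3}(\lambda_i^+-\lambda_i^-)$, one of these six numbers differs by at
least $\eps/24$.

(ii) Here $N_{44}=1/2$, $N_{34}=O(\sqrt\delta)$, and
$N_{12}^2+N_{23}^2=1-O(\delta)$. So the eigenvalues of $\N$ are within
$O(\sqrt\delta)$ of $1,\frac12,0,-1$. The $(4,4)$ entry of $\N'-\N$ is
$\eps^2/4$, and its other entries are $O(\eps^2\sqrt\delta)$. Along the segment
from $\N$ to $\N'$, the second largest eigenvalue stays simple, and its
eigenvector stays within $O(\sqrt\delta)$ of the fourth coordinate vector. Its
derivative along the segment is thus at least $\eps^2/8$, and $\lambda_1^+$
changes by at least this much.

(iii) Here
$$
\begin{gathered}
 N_{12}^2+N_{23}^2=1-O(\eps^2),\qquad N_{34}=O(\eps\sqrt\delta),\qquad
 N_{55}=1-O(\eps^2),
\end{gathered}
$$
and the same holds for $\N'$. Further, $\eps/2\le N_{45}\le\eps$ and
$N_{45}'=\frac32N_{45}$. The eigenvalues of both matrices are within $O(\eps)$ of
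$1,1,-1,0,0$. So there are two structural eigenvalues, near $1$ and $-1$, and
$\Delta\ge1/2$. Let $F,F'\subset\R^5$ be the corresponding planes.

A unit eigenvector of $\N$ with eigenvalue $\mu$ satisfies
$$
 \mu y_4=N_{34}y_3+N_{45}y_5,\qquad(\mu-N_{55})y_5=N_{45}y_4 .
$$
For $\mu$ near $-1$, the second equation gives $y_5=O(\eps)$. The first equation
then shows, for both structural eigenvectors and hence for every unit $\y\in F$,
that
$$
 |y_4-N_{45}y_5|\le C\eps(\eps+\sqrt\delta).
$$
The same holds in $F'$ with $N_{45}'$.

The matrix $\N'-\sqrt{\pi'}\sqrt{\pi'}^{\,T}$ moves the fifth coordinate vector by
$O(\eps+\delta)$. So $F'$ contains a unit vector $\y'$ with $y_5'\ge1/2$. For it,
$$
 y_4'-N_{45}y_5'\ge\eps/8-C\eps(\eps+\sqrt\delta).
$$
For small $\eps$ and $\delta$, the distance of $\y'$ from $F$ is therefore at
least $c\eps$. As $\pi'/\pi=1+O(h)$, the corresponding functions are at distance
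at least $c\eps$ in $L^2(\pi)$ as well.

Every class has at least $cmh=cc_0\sqrt m$ expected sample points. With
probability $0.95$, each class receives at least half of its expectation, and
then the distance is at least $c\eps$ in the empirical norm too. On this event,
if the class sequences agree, then
$\|\X^*\OO-(\X^*)'\|\ge c\eps\sqrt m$ for every $\OO$.

In each of the three cases, with probability at least $0.9$ the common estimate
misses one of the two targets by half of their distance. For one of the two
graphs this happens with probability more than $1/3$. \qed
\end{pf}

An estimator may ignore part of its sample. Hence, for $\delta$ and $\eps$ below
an absolute constant, Theorems~\ref{main} and~\ref{lower} show that the sample
size needed for the whole spectrum, with confidence $0.9$, is
$\Theta((\delta\eps)^{-4})$.

\section{Graphs with small degrees}
\label{small}

For $\kappa\ge2$, call the pair $i,j$ \textit{light} if
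$\deg(i)\deg(j)<\Vol/\kappa$, that is, if $u_iu_j>\kappa$. Let $\tau_G(\kappa)$ be
the fraction of the total edge-weight carried by light pairs. Let
$\omega_G(\kappa)$ be the spectral norm of the matrix with entries
$w_{ij}/\sqrt{\deg(i)\deg(j)}$ on light pairs and zero elsewhere. The test vector
$(\sqrt{d_i})$ shows that $\tau_G\le\omega_G$.

In this section, $\vv$ is any positive vector, chosen as a function of $\A$,
whose imbalance is within $1/m$ of the infimum.

\begin{thm}\label{general}
Let $\psi:[2,\infty)\to[0,1]$ be non-increasing.
\begin{itemize}
\item[(i)] The spectrum is testable on the class $\{G:\omega_G\le\psi\}$ if and
only if $\psi(\kappa)\to0$ as $\kappa\to\infty$.
\item[(ii)] If $\psi(\kappa)\to0$, then $\delta_\square(m\BB(\vv),K_G)\to0$ in
probability as $m\to\infty$, uniformly on the larger class $\{G:\tau_G\le\psi\}$.
Here $m\BB(\vv)$ is regarded as a step function with equal steps.
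\end{itemize}
\end{thm}

\begin{pf}
Suppose first that $\inf\psi>0$. In example~(b), for large $n$, every light pair
contains a new vertex. The normalized block between the old and the new vertices
has squared Frobenius norm at most $s/(n-1)$. Hence
$\omega_G(\kappa)\le1/(1+b)+o(1)$ for all $\kappa\ge2$. For large $b$, both this
graph and $K_n$ belong to the class, so the spectrum is not testable.

Now let $\psi\to0$ and $\tau_G\le\psi$. All the limits below are uniform in $G$.
Let $\uu=(u_{x_s})$, and split the entries of $m\BB(\uu)$ into those of light
pairs and the others. Given $x_s$, the latter have second moment at most
$\kappa$, and the former have overall mean $\tau_G(\kappa)$. Thus
$$
 \E\,\iota(\uu)\le\sqrt{\kappa/m}+2\psi(\kappa)+1/m
$$
for every $\kappa$, and so $\E\,\iota(\uu)\to0$. Since
$\iota(\vv)\le\iota(\uu)+1/m$, inequality~(\ref{lone}) gives
$$
 \frac1m\,\E\|\BB(\vv)-\BB(\uu)\|_1\le
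 41\kappa\Big(2\E\,\iota(\uu)+\frac1m\Big)+8\psi(\kappa).
$$
Letting first $m$ and then $\kappa$ tend to infinity, we see that the left hand
side tends to zero.

To prove (i), fix $\kappa$ with $\psi(\kappa)\le\eps/2$, and let $\hat\BB$ arise
from $\BB(\vv)$ by truncating the entries at $\kappa/m$. Then
$$
 \|\hat\BB-\BB_\kappa\|_F^2\le\frac\kappa m\|\BB(\vv)-\BB(\uu)\|_1\to0
$$
in probability. By Lemma~\ref{sample}, the numbers
$\lambda_i^\pm(\hat\BB-\frac1m\1\1^T)$ approach $\lambda_i^\pm(T)$, uniformly in
$i$. The kernel $K-Q$ is non-negative and is dominated by the light part of $K$.
Hence $\lambda_i^\pm(T)$ is within $\omega_G(\kappa)\le\eps/2$ of
$\lambda_i^\pm(\M_D)$, which proves testability.

For (ii), we use the sampling theorem of~\cite{BCLSV}: the weighted $m$-vertex
sample of a $[0,1]$-valued kernel tends to it in probability in the cut distance,
uniformly in the kernel. We apply it to $Q/\kappa$. Together with the fourth norm
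in Lemma~\ref{sample}, it gives $\delta_\square(m\BB_\kappa,Q)\to0$. Replacing $Q$
by $K_G$ costs at most $\psi(\kappa)$ in $L^1$, and so does replacing
$m\BB_\kappa$ by $m\BB(\uu)$, in expectation. Finally, let $\kappa\to\infty$. \qed
\end{pf}

\begin{rem}
Part (ii) covers all dense graphs, whatever their minimum degree. Indeed, a light
pair contains a vertex of degree below $\sqrt{\Vol/\kappa}$, so
$\Vol\ge\rho n^2$ implies $\tau_G(\kappa)\le2/\sqrt{\rho\kappa}$. Part (i) also
covers sparse graphs. A biregular bipartite graph with density $p$ between its
sides has $\omega_G(\kappa)=0$ for $\kappa\ge2/p$, however unequal the sides are.
\end{rem}

\section{Summary}

Spectral clustering can be performed on a degree-proportional sample, provided
that the sample is first scaled to be nearly doubly stochastic. Testability is
limited by the edges between vertices of small degree, and excluding dominant
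vertices does not control these. Under a minimum degree condition, one convex
program, solved for logarithmically many caps, recovers both ends of the spectrum
and the vertex representatives at the best possible rate $1/(\delta m^{1/4})$.
The structural eigenvalues are recovered at essentially the square of this rate.
We leave open whether the factor $\log(2/\delta)$ in that estimate is needed, and
whether the $k$-variance can be estimated faster than the representatives
themselves.

\begin{thebibliography}{99}

\bibitem{AR} S. Athreya, A. R\"ollin, Dense graph limits under respondent-driven
sampling, Ann. Appl. Probab. 26 (2016).

\bibitem{BDL} G. Biau, L. Devroye, G. Lugosi, On the performance of clustering in
Hilbert spaces, IEEE Trans. Inform. Theory 54 (2008).

\bibitem{Bol} M. Bolla, Modularity spectra, eigen-subspaces, and structure of
weighted graphs, European J. Combin. 35 (2014); arXiv preprint, January 2013.

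\bibitem{BCLSV} C. Borgs, J.T. Chayes, L. Lov\'asz, V.T. S\'os, K. Vesztergombi,
Convergent sequences of dense graphs I: Subgraph frequencies, metric properties
and testing, Adv. Math. 219 (2008).

\bibitem{CaL} G. Carlier, M. Laborde, A differential approach to the
multi-marginal Schr\"odinger system, SIAM J. Math. Anal. 52 (2020).

\bibitem{CL} X. Cheng, B. Landa, Bi-stochastically normalized graph Laplacian:
convergence to manifold Laplacian and robustness to outlier noise,
arXiv:2206.11386.

\bibitem{EN} S. Eckstein, M. Nutz, Quantitative stability of regularized optimal
transport and convergence of Sinkhorn's algorithm, SIAM J. Math. Anal. 54 (2022).

\bibitem{KG} V. Koltchinskii, E. Gin\'e, Random matrix approximation of spectra
of integral operators, Bernoulli 6 (2000).

\bibitem{KLR} T.C. Kwok, L.C. Lau, A. Ramachandran, Spectral analysis of matrix
scaling and operator scaling, SIAM J. Comput. 50 (2021).

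\bibitem{LBB} U. von Luxburg, M. Belkin, O. Bousquet, Consistency of spectral
clustering, Ann. Statist. 36 (2008).

\bibitem{RS} P. Rigollet, A.J. Stromme, On the sample complexity of entropic
optimal transport, Ann. Statist. 53 (2025).

\bibitem{RBV} L. Rosasco, M. Belkin, E. De Vito, On learning with integral
operators, J. Mach. Learn. Res. 11 (2010).

\bibitem{SK} R. Sinkhorn, P. Knopp, Concerning nonnegative matrices and doubly
stochastic matrices, Pacific J. Math. 21 (1967).

\bibitem{SW} W. Swartworth, D.P. Woodruff, Tight sampling bounds for eigenvalue
approximation, in: Proc. ACM--SIAM Symposium on Discrete Algorithms, 2025.

\bibitem{TV} V.C. Tran, T.P.T. Vo, Estimation of dense stochastic block models
visited by random walks, Electron. J. Stat. 15 (2021).

\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University
Press, 2018.

\bibitem{ZS} R. Zass, A. Shashua, Doubly stochastic normalization for spectral
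clustering, in: Advances in Neural Information Processing Systems 19, 2006.

\end{thebibliography}

\end{document}
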